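\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\Large\bf SHORT PROOFS OF THE RISK BOUNDS FOR\\
MODEL SELECTION UNDER STRUCTURAL CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abramovich and Grinshtein studied Gaussian regression in which only prescribed
subsets of predictors are admissible. They bounded the risk of a MAP model
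selector from above and the minimax risk from below. For nearly-orthogonal
designs their bounds differ by a logarithmic factor, which they conjectured to be
removable. We give short, self-contained proofs of both bounds. The upper bound
follows from one Gaussian integral and Jensen's inequality. The lower bound follows
from an induction on the model size and Jensen's inequality, and it comes without
the logarithmic factor. Hence, for nearly-orthogonal designs, the MAP estimator
attains the exact minimax rates under arbitrary structural constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a response vector $\by\in\mathbb{R}^n$ follows the Gaussian linear model
\begin{equation}\label{eq:model}
\by=X\bbeta+\beps,\qquad \beps\sim N(\mathbf{0},\sigma^2I_n),
\end{equation}
with a fixed $n\times p$ design $X$ and known $\sigma^2$. The goal is to estimate
$X\bbeta$ under quadratic loss. The support of $\bbeta$ belongs to a given family
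of {\em admissible} models, which may express an ordering of the predictors, a
hierarchy, a grouping or any other {\em structural constraint}.

Abramovich \& Grinshtein (2013), referred to below as AG, showed that the difficulty
of this problem is governed by the numbers $m(k)$ of admissible models of size $k$.
Their main result is a pair of risk bounds over models with at most $p_0$
predictors. For a nearly-orthogonal design, these are an upper bound of order
$\sigma^2\max\{p_0,\ln m(p_0)\}$ for a maximum {\em a posteriori} (MAP) estimator
and a minimax lower bound of order
$\sigma^2\max\{p_0,\ln m(p_0)/\max(1,\ln p_0)\}$. For complete variable selection
the denominator was known to be unnecessary (Abramovich \& Grinshtein, 2010;
Rigollet \& Tsybakov, 2011), and AG conjectured the same in general.

The upper bound in AG is deduced from the model selection theorem of
Birg\'e \& Massart (2001). The usual proofs of such theorems combine a concentration
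inequality, a union bound and an integration of tails (see, e.g., Giraud, 2015,
Chapter 2). Another route, going back to Barron \& Cover (1991), sums
exponential moments of likelihood ratios over a countable set of candidates.
Chatterjee \& Barron (2014) carried it over to $l_0$-penalized regression by
discretizing the coefficients and splitting the sample. Exponential moments of the
projected noise also underlie the general theory of Belitser \& Nurushev (2019).
We use the Barron--Cover scheme, but apply it directly to the least squares fits.
The required moment is then an exact Gaussian integral, so that neither
concentration nor discretization is needed.

For the lower bound, AG apply a Fano-type lemma of Bunea, Tsybakov \& Wegkamp (2007)
to a subfamily of models with comparable pairwise Hamming distances. The subfamily
is supplied by a theorem of Gutin \& Jones (2012), and the logarithm is lost in
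extracting it. Gutin \& Jones also showed that this extraction cannot in general be
done with a bounded loss. We keep all the models and give their coefficients unequal
magnitudes, determined by the conditional frequencies of successive predictors.
Weights of this kind, with a counting estimate against an arbitrary reference
support, appear in the work of Bednorz, Martynek \& Meller (2026, Section 3) on
Sudakov minoration. Our Lemma~\ref{lem:vectors} is a variant of their Lemma 3.1, for
which we give a short inductive proof. We pass from it to the risk by the
familiar change-of-measure form of Fano's argument (see, e.g., Zhang, 2006), which
we also write out. This proves the conjecture of AG; we know of no earlier proof.

Section~\ref{sec:map} recalls the MAP procedure. Section~\ref{sec:main} states the
bounds and compares them with those of AG, whose upper bound needs two
qualifications. Section~\ref{sec:remarks} contains some closing comments, and the
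Appendix contains the proofs, which use none of the results cited above.

\section{The MAP model selection procedure}\label{sec:map}

We adopt the setting of AG. The design has rank $r$, and every set of $r$ of its
columns is linearly independent. A model is a set $M\subseteq\{1,\ldots,p\}$ with
$|M|\le r$. Write $H_M$ for the orthogonal projection onto the span of the columns
indexed by $M$. It has rank $|M|$, and the least squares fit is
$X\hat\bbeta_M=H_M\by$.

Let $\Omega$ be the family of admissible models, $m(k)$ of which have size $k$.
As in AG, it contains the empty model and a single saturated model, so that
$m(0)=m(r)=1$. Call a size $k$ admissible if $m(k)\ge1$.

Fix $\gamma>0$ and a probability distribution $\pi$ whose support is the set of
admissible sizes. Give each $M\in\Omega$ the prior probability $\pi(|M|)/m(|M|)$,
and give its coefficients Zellner's $g$-prior, under which
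$X\bbeta\sim N(\mathbf{0},\gamma\sigma^2H_M)$. The MAP model is
\begin{equation}\label{eq:map}
\hat M\in\arg\min_{M\in\Omega}\left\{\|\by-H_M\by\|^2+\Pen(|M|)\right\},
\end{equation}
where
\begin{equation}\label{eq:pen}
\Pen(k)=2\sigma^2\Big(1+\frac1\gamma\Big)\Big(\Delta_k+\frac k2\ln(1+\gamma)\Big),
\qquad \Delta_k=\ln\frac{m(k)}{\pi(k)} .
\end{equation}
We take (\ref{eq:map})--(\ref{eq:pen}) as the definition of the procedure.
Throughout, ties are broken according to a fixed ordering of $\Omega$.

\section{Main results}\label{sec:main}

\subsection{Risk bounds}

For an admissible size $1\le p_0\le r$, let $\cB(p_0)$ be the set of all $\bbeta$
whose support is an admissible model of size at most $p_0$, and put
$m^*(p_0)=\max_{1\le k\le p_0}m(k)$.

\begin{theorem}[upper bound]\label{th:upper}
Let $c(\gamma)=8(\gamma+3/4)^2$ and $c>0$. Suppose that
\begin{equation}\label{eq:prior}
\min\{m(k)^{-c},e^{-ck}\}\le\pi(k)\le m(k)e^{-c(\gamma)k}
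\end{equation}
for every admissible $k\ge1$. Then, for every $\bbeta\in\mathbb{R}^p$,
\begin{equation}\label{eq:oracle}
E\|X\hat\bbeta_{\hat M}-X\bbeta\|^2\le 2(1+\gamma)\min_{M\in\Omega}
\left\{\|X\bbeta-H_MX\bbeta\|^2+\Pen(|M|)-\sigma^2|M|\right\}.
\end{equation}
Consequently, with $C=2(1+\gamma)(1+1/\gamma)(2+2c+\ln(1+\gamma))$,
\begin{equation}\label{eq:upper}
\sup_{\bbeta\in\cB(p_0)}E\|X\hat\bbeta_{\hat M}-X\bbeta\|^2
\le C\sigma^2\min\left\{\max\left(p_0,\ln m^*(p_0)\right),r\right\}
\end{equation}
for all admissible $1\le p_0\le r$. Here $m^*(p_0)$ may be replaced by $m(p_0)$ if
either
\begin{itemize}
\item[(a)] $\Pen(k)$ is nondecreasing over admissible $k\ge1$, or
\item[(b)] the supremum is restricted to vectors whose support is contained in an
admissible model of size $p_0$.
\end{itemize}
\end{theorem}

Theorem 1 of AG is the bound (\ref{eq:upper}), under the same assumption
(\ref{eq:prior}), written with $m(p_0)$ and with a constant said to depend on
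$\gamma$ alone. Neither difference in our statement can be avoided.

First, AG introduce complexity penalties as increasing in the model size, which is
case (a). Monotonicity does not follow from (\ref{eq:prior}), however, and without it
the bound with $m(p_0)$ can fail. Take $X=I_p$ and admit the empty model, all
singletons, one pair and the full model. Let $\pi(k)=e^{-c(\gamma)k}$ for $k=1,2,p$,
so that (\ref{eq:prior}) holds with $c=c(\gamma)$. Then $\max(2,\ln m(2))=2$, while
by Theorem~\ref{th:lower} below the maximal risk of any estimator over
$\cB(2)\supseteq\cB(1)$ is at least $\sigma^2(\ln p)/11$. The issue does not arise for
ordered, hierarchical or complete selection, where (b) is no restriction.

Second, the constant must depend on $c$. For $n=p=1$, $X=1$ and $\pi(1)=e^{-c}$ with
$c\ge c(\gamma)$, the MAP estimator is hard thresholding. Its threshold, and hence its
maximal risk, tends to infinity with $c$.

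\medskip
We turn to the minimax risk
$$
R(p_0)=\inf_{\tilde\by}\sup_{\bbeta\in\cB(p_0)}E\|\tilde\by-X\bbeta\|^2,
$$
where $\tilde\by$ ranges over all estimators. Let $\|\bv\|_0$ be the number of nonzero
entries of $\bv$. For $1\le k\le r$, let $\phi_{\min}[k]$ and $\phi_{\max}[k]$ be the
extreme values of $\|X\bv\|^2/\|\bv\|^2$ over $1\le\|\bv\|_0\le k$. Their ratio
$\tau[k]=\phi_{\min}[k]/\phi_{\max}[k]$ lies in $(0,1]$ and does not increase with $k$.

\begin{theorem}[minimax lower bound]\label{th:lower}
For every admissible $1\le p_0\le r$ we have $R(p_0)\ge\sigma^2p_0$. If
$p_0\le r/2$, then also
\begin{equation}\label{eq:lower}
R(p_0)\ge\frac1{11}\,\sigma^2\,\tau[2p_0]\ln m(p_0).
\end{equation}
\end{theorem}

Theorem 2 of AG bounds $R(p_0)$ from below by a universal constant times
$$
\sigma^2\max\left\{\tau[2p_0]\frac{\ln m(p_0)}{\max(1,\ln p_0)},\ \tau[p_0]\,p_0\right\}
\quad\text{if } p_0\le r/2,
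\qquad
\sigma^2\tau[p_0]\,r\quad\text{if } p_0\ge r/2 .
$$
Theorem~\ref{th:lower} gives this with the constant $1/11$, and removes both the
logarithmic denominator and the factors $\tau[p_0]$. The coefficient vectors used in
its proof are provided by the following lemma.

\begin{lemma}\label{lem:vectors}
Let $\cF$ be a family of $m\ge1$ distinct $k$-element subsets of $\{1,\ldots,p\}$.
There are vectors $\bu_M\in\mathbb{R}^p$, $M\in\cF$, such that $\bu_M$ has support
exactly $M$, $\|\bu_M\|^2=\ln(2^km)$, and
\begin{equation}\label{eq:sum}
\sum_{M\in\cF}e^{-\|\bu_M-\bv\|^2}\le3^{\|\bv\|_0}
\qquad\text{for all }\bv\in\mathbb{R}^p .
\end{equation}
\end{lemma}

\subsection{Adaptive minimaxity of the MAP estimator}

Let $\psi(p_0)=\min\{\max(p_0,\ln m^*(p_0)),r\}$. If $p_0>r/2$,
Theorem~\ref{th:lower} gives $R(p_0)\ge\sigma^2\psi(p_0)/2$. If $p_0\le r/2$, apply it
both to $p_0$ and to a size $1\le k\le p_0$ with $m(k)=m^*(p_0)$, noting that
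$R(p_0)\ge R(k)$ and $\tau[2k]\ge\tau[2p_0]$. Together with Theorem~\ref{th:upper},
this gives the following.

\begin{corollary}[exact minimax rates]\label{cor:minimax}
Under (\ref{eq:prior}), for every admissible $1\le p_0\le r$,
$$
\frac{\tau[\min(2p_0,r)]}{11}\,\sigma^2\psi(p_0)\ \le\ R(p_0)\ \le\
\sup_{\bbeta\in\cB(p_0)}E\|X\hat\bbeta_{\hat M}-X\bbeta\|^2\ \le\ C\sigma^2\psi(p_0).
$$
In particular, fix $\gamma$ and $c$, and consider a nearly-orthogonal sequence of
designs, that is, one with $\tau[r]$ bounded away from zero. Then
$R(p_0)\asymp\sigma^2\psi(p_0)$, and the MAP estimator attains this rate for all
admissible $p_0$ simultaneously.
\end{corollary}

A prior satisfying (\ref{eq:prior}) always exists: put $\pi(k)=e^{-c(\gamma)k}$ on the
admissible $k\ge1$ and the remaining mass on $0$.

AG obtained exact rates when $\ln m(k)=O(k)$ and for complete variable selection.
Corollary~\ref{cor:minimax} also covers their intermediate case, which includes
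hierarchical selection with paired interactions.

\section{Concluding remarks}\label{sec:remarks}

Each proof bounds a single exponential moment, summed over models, and then takes
logarithms. In the upper bound the sum is controlled by the total mass of the prior.
In the lower bound it is controlled by Lemma~\ref{lem:vectors}, which uses nothing
about the constraints except the number and the size of the models.

The upper bound argument covers every $\gamma>0$ and every prior allowed by AG.
It does not recover the whole theorem of Birg\'e \& Massart (2001), which also
permits penalties close to $\sigma^2k$. For strongly collinear designs, the factor
$\tau$ still separates the two sides of Corollary~\ref{cor:minimax}.

\section{Appendix}

Dividing $\by$ and $\bbeta$ by $\sigma$, we may assume that $\sigma=1$. We write
$\varphi$ for the $N(\mathbf{0},I_n)$ density.

\subsection{Proof of Theorem \ref{th:upper}}

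Let $\bmu=X\bbeta$, define $t\in(0,1)$ by $1-t=1/(2+2\gamma)$, and put
$$
Z_M=(1-t)\|H_M\by-\bmu\|^2-\|\by-H_M\by\|^2+\|\by-\bmu\|^2 .
$$
The identity
$\|t\ba+(1-t)\bb\|^2=t\|\ba\|^2+(1-t)\|\bb\|^2-t(1-t)\|\ba-\bb\|^2$,
with $\ba=\by-H_M\by$ and $\bb=\by-\bmu$, reads
$$
\|(I-tH_M)\by-(1-t)\bmu\|^2=\|\by-\bmu\|^2-tZ_M .
$$
Since $\by$ has density $\varphi(\by-\bmu)$, a linear change of variables gives
\begin{equation}\label{eq:moment}
Ee^{tZ_M/2}=\int\varphi\big((I-tH_M)\by-(1-t)\bmu\big)\,d\by
=\frac1{\det(I-tH_M)}=(2+2\gamma)^{|M|}.
\end{equation}

The penalty absorbs this factor. Indeed, $t(1+1/\gamma)=1+1/(2\gamma)$, and
$\Delta_k\ge c(\gamma)k$ by (\ref{eq:prior}) (trivially so for $k=0$). As
$c(\gamma)/(2\gamma)>4\gamma+6>\ln(2+2\gamma)$,
\begin{equation}\label{eq:absorb}
\frac t2\Pen(k)\ge\Delta_k+\frac{\Delta_k}{2\gamma}\ge\Delta_k+k\ln(2+2\gamma).
\end{equation}
By Jensen's inequality, (\ref{eq:moment}) and (\ref{eq:absorb}),
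$$
\exp\Big\{\frac t2E\big(Z_{\hat M}-\Pen(|\hat M|)\big)\Big\}
\le\sum_{M\in\Omega}Ee^{t(Z_M-\Pen(|M|))/2}
\le\sum_{M\in\Omega}\frac{\pi(|M|)}{m(|M|)}=1 .
$$
Thus $EZ_{\hat M}\le E\,\Pen(|\hat M|)$. Using the definition of $Z_{\hat M}$ and then
(\ref{eq:map}), we get for any $M\in\Omega$
\begin{align*}
(1-t)E\|H_{\hat M}\by-\bmu\|^2
&\le E\big(\|\by-H_{\hat M}\by\|^2+\Pen(|\hat M|)\big)-n\\
&\le E\|\by-H_M\by\|^2+\Pen(|M|)-n\\
&=\|\bmu-H_M\bmu\|^2+\Pen(|M|)-|M| ,
\end{align*}
which is (\ref{eq:oracle}).

For admissible $k\ge1$, the left inequality in (\ref{eq:prior}) gives
$\Delta_k\le(1+c)\max(k,\ln m(k))$, and so
$$
2(1+\gamma)\Pen(k)\le C\max(k,\ln m(k)).
$$
It remains to choose in (\ref{eq:oracle}) a nonempty model with $H_M\bmu=\bmu$.
The saturated model gives the bound $Cr$, since $m(r)=1$. For $\bbeta\in\cB(p_0)$, the
support of $\bbeta$ (or any admissible model of size $p_0$ if $\bbeta=\mathbf{0}$)
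gives $C\max(p_0,\ln m^*(p_0))$. This proves (\ref{eq:upper}). In case (a), bound the
penalty of the latter model by $\Pen(p_0)$. In case (b), choose an admissible model of
size $p_0$ that contains the support. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:lower}}

Write $k=p_0$, $m=m(k)$ and $R=R(k)$, and let $\cF$ be the family of admissible models
of size $k$. We use twice the fact that a maximal risk is at least an average risk.

Fix $M\in\cF$ and give its coefficients the $g$-prior
$X\bbeta\sim N(\mathbf{0},gH_M)$. The support of $\bbeta$ is then $M$ almost surely.
The posterior covariance of $X\bbeta$ is $\frac g{1+g}H_M$, so the Bayes risk is
$gk/(1+g)$. Letting $g\to\infty$ gives $R\ge k$.

Now let $k\le r/2$ and $\tau=\tau[2k]$. Take the vectors $\bu_M$ of
Lemma~\ref{lem:vectors} and set $\bbeta_M=\bu_M/\sqrt{\phi_{\max}[2k]}\in\cB(k)$ and
$\bmu_M=X\bbeta_M$. For all $M,M'\in\cF$,
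\begin{equation}\label{eq:norms}
\|\bmu_M\|^2\le\ln(2^km),\qquad
\|\bmu_M-\bmu_{M'}\|^2\ge\tau\|\bu_M-\bu_{M'}\|^2 .
\end{equation}
Draw $M$ uniformly from $\cF$, independently of $\beps$, and let $\by=\bmu_M+\beps$.
Given an estimator $\tilde\by$, let $\tilde M=\tilde M(\by)$ minimize
$\|\tilde\by-\bmu_{M'}\|$ over $M'\in\cF$, and put $D=\|\bu_M-\bu_{\tilde M}\|^2$.
By (\ref{eq:norms}) and the triangle inequality,
\begin{equation}\label{eq:triangle}
\tau D\le\|\bmu_M-\bmu_{\tilde M}\|^2\le4\|\tilde\by-\bmu_M\|^2 .
\end{equation}
Applying (\ref{eq:sum}) with $\bv=\bu_{\tilde M(\by)}$ for each $\by$, we obtain
$$
E\left[e^{-D}\frac{\varphi(\by)}{\varphi(\by-\bmu_M)}\right]
=\frac1m\int\varphi(\by)\sum_{M'\in\cF}e^{-\|\bu_{M'}-\bu_{\tilde M(\by)}\|^2}\,d\by
\le\frac{3^k}m .
$$
The logarithm of the expression in brackets is
$-D-\langle\bmu_M,\beps\rangle-\|\bmu_M\|^2/2$, and its middle term has mean zero.
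Hence Jensen's inequality and (\ref{eq:norms}) give
$$
ED\ge\ln m-k\ln3-\tfrac12\ln(2^km)=\tfrac12(\ln m-k\ln18)\ge\tfrac12(\ln m-3k).
$$
Since $\tilde\by$ was arbitrary, (\ref{eq:triangle}) yields $8R\ge\tau(\ln m-3k)$.
Finally, $\tau\le1$ and $k\le R$, so that $\tau\ln m\le8R+3k\le11R$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:vectors}}

We argue by induction on $k$. For $k=0$ we have $m=1$ and take
$\bu_\emptyset=\mathbf{0}$.

For $k\ge1$, group the sets by their smallest element $j$, and let $m_j$ be the size
of group $j$. In each nonempty group apply the induction hypothesis to the sets
$M\setminus\{j\}$, and call the resulting vectors $\bw_M$. With $\mathbf{e}_j$ the
$j$th coordinate vector, put
$$
\bu_M=a_j\mathbf{e}_j+\bw_M,\qquad a_j=\sqrt{\ln(2m/m_j)}>0,\qquad j=\min M .
$$
This vector has support $M$ and squared norm
$\ln(2m/m_j)+\ln(2^{k-1}m_j)=\ln(2^km)$.

Let $s=\|\bv\|_0$, and let $\bv^{(j)}$ be $\bv$ with its first $j$ entries replaced by
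zeros. For $M$ in group $j$,
$$
\|\bu_M-\bv\|^2\ge(a_j-v_j)^2+\|\bw_M-\bv^{(j)}\|^2 ,
$$
so by induction this group contributes at most
$e^{-(a_j-v_j)^2}\,3^{\|\bv^{(j)}\|_0}$ to the sum in (\ref{eq:sum}).
If $v_j=0$, the contribution is at most $3^sm_j/(2m)$, and these terms add up to at
most $3^s/2$. For the indices with $v_j\ne0$, the exponents $\|\bv^{(j)}\|_0$ are
distinct elements of $\{0,\ldots,s-1\}$, so these terms add up to at most
$(3^s-1)/2$. The total is less than $3^s$. \hfill$\Box$

\end{document}
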